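# Deciding Aligned Quantified Formulas over Nested Datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakak, Zohar, Reynolds, Barrett and Tinelli decide quantifier-free satisfiability for datatypes nested through arrays, under a stable infiniteness assumption. We extend decidability to a quantified fragment, the *aligned* formulas. It allows arbitrary alternation of quantifiers over datatypes and arrays, nested index quantifiers, and finite-state recursive predicates. Its main restriction is that an index quantifier sees outer data only through array entries at its own index. When array sorts contain all functions, satisfiability of aligned formulas reduces effectively to first-order satisfiability in the background theory. Without index quantifiers and recursive predicates, the reduction holds in all models of the original theory, and stable infiniteness is not needed. Four relaxations of these conditions are shown to be undecidable.

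## 1 Introduction

A nested datatype is a datatype whose recursion may pass through an array, such as a tree that stores its children in a map. Hakak et al. [1] define a theory of these types by requiring that no infinite descent runs through constructor arguments and array entries. Their main result decides quantifier-free satisfiability, provided that the datatype theory is stably infinite on the sorts it shares with the arrays.

Verification conditions often contain quantifiers. The experiments of [1] had to delete them from the Move Prover benchmarks, and that paper leaves their treatment open. Unrestricted quantification is undecidable, so the task is to find a large decidable fragment.

Our fragment separates the variables that may serve as array indices, called *anchors*, from all other variables, called *ordinary*. Ordinary variables may be quantified freely. A quantifier over an anchor $i$ may use outer ordinary variables only through reads $t[i]$. We call such formulas *aligned*. As in [1], index sorts are neither datatypes nor arrays. In quantified formulas, fields are accessed by matching against constructors.

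Our contributions are:

1. An effective translation of aligned formulas without free ordinary variables into equivalent formulas about the background sorts. It is valid in *full* structures, where array sorts contain all functions. Aligned satisfiability in full structures is therefore decidable over every background with a decidable first-order theory (Theorem 17, Corollary 19).
2. For aligned formulas without index quantifiers or recursive predicates, a translation valid in all structures of [1]. The decidability result of [1] follows as a special case, with its stable infiniteness assumption removed (Theorem 18, Corollary 19).
3. Undecidability when ordinary variables serve as indices, when one array is exempt from alignment, when a constant-array operator is added, or when fullness is dropped (Theorem 21).

**Informal overview:** Suppose a formula has one free anchor $p$. We regard each array $a$ as a pair $\mathrm{mk}(e,t)$, where $e=a[p]$ and the *tail* $t$ is the rest of $a$. Alignment ensures that entries of $t$ are related only to entries of other tails at the same index. They are never compared with $e$, or with a value containing $a$. We can therefore treat tails as leaves of ordinary finite trees, and eliminate the quantifiers over trees.

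Quantifiers over tails are then replaced by quantifiers over their entries. These entries are nested values again, so the structure has not become simpler. However, the new formulas have one less level of index quantifiers, and the procedure recurses on that number.

**Related work:** Encoding an array by a constructor with finitely many entries and one opaque field is an idea of [1]. There the field is an identifier. Here it is the actual tail, which makes the encoding a bijection and allows quantification.

The closest quantified results concern feature trees. Treinen proved undecidability when features can be quantified freely [2]. He also reduced a feature tree theory to the theory of its labels when subtrees are accessed only at ground features [3]. A variable feature can there be tested for presence, but the subtree below it cannot be inspected. Jeannerod and Treinen [4] decide the first-order theory of feature trees with updates at fixed features, a language analogous to ours without index quantifiers. Our index quantifiers can apply any aligned formula to the subtrees they reach.

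Two classical tools are used. Quantifier elimination for trees goes back to Mal'cev [5]. It was extended to regular constraints by Comon and Delor [6], and to leaves from a decidable structure by Kuncak and Rinard [7]; see [8] for SMT datatypes. Lemma 14 is a variant of these results. Lemma 15 is the Feferman–Vaught argument [9], which is also used in [7] and underlies pointwise logics for non-recursive arrays [10, 11]. What is new is the fragment, and the recursion that alternates the two tools on a structure built from its own powers. The array property fragment [12] restricts quantifiers differently, and can compare entries at two quantified indices.

**Outline:** Section 2 fixes the setting and Section 3 defines the fragment. Section 4 gives the procedure and the main theorems. Section 5 treats the relaxations. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Signatures and Structures

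We use many-sorted first-order logic with equality and nonempty domains.

**Definition 1 (NDT signature).** An *NDT signature* $\Sigma$ is a finite signature whose sorts are divided into *background*, *datatype* and *array* sorts. It consists of:

- an arbitrary signature $\Sigma_0$ on the background sorts, some of which are designated as *index sorts*;
- constructors, with arguments of any sorts and results of datatype sorts;
- for each array sort $A$, an index sort $I_A$, an arbitrary element sort $E_A$, and the operations $a[i]$ and $\mathrm{store}(a,i,v)$.

All sorts must be *well-founded*. That is, they are all obtained from the background sorts by two rules: add the result sort of a constructor whose argument sorts are present, and add $A$ when $E_A$ is present.

**Definition 2 (NDT structure).** A $\Sigma$-structure is an *NDT structure* if:

1. The constructors freely generate the datatype sorts from the values of the other sorts.
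2. Each array sort $A$ satisfies the extensional array axioms. We identify it with a set of functions $I_A\to E_A$ that is closed under changing one entry.
3. The relation $\prec$ is well-founded, where $v\prec w$ means that $v$ is a constructor argument or an entry of $w$.

Its *background* is its $\Sigma_0$-reduct. It is *full* if each $A$ contains all functions $I_A\to E_A$.

Every $\Sigma_0$-structure is the background of a full structure. To build one, repeatedly form all constructor applications and all arrays from the values obtained so far. This process closes at any infinite regular cardinal larger than all index sorts.

**Example 3.** Our running signature is that of [1]. It has an index sort $I$, a datatype $E$ with constructors $\mathrm{emp}:E$ and $c:I\times A\to E$, and a sort $A$ of arrays from $I$ to $E$.

The theory of [1] consists of all NDT structures for a $\Sigma_0$ with equality only, expanded by testers and selectors. Testers and correctly applied selectors are definable from constructors. Misapplied selectors have arbitrary values in SMT-LIB, which makes quantified formulas undecidable even without arrays [8, Theorem 3.2]. We therefore omit selectors, and restore them for quantifier-free formulas in Corollary 19.

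### 2.2 Sets of Indices

We treat two modes together. In *plain mode* the background is arbitrary. In *monadic mode*, $\Sigma_0$ has a sort $\mathrm{Set}_I$ and a membership predicate for each index sort $I$, and we consider only backgrounds that interpret $\mathrm{Set}_I$ as the power set of $I$.

For plain mode we need the following classical result.

**Lemma 4 (Skolem [13]; see also [7, §3.2]).** *Consider formulas built by connectives and set quantifiers from atoms $|b|\ge k$, where $b$ is a Boolean combination of set variables and $k\in\mathbb N$. Each is effectively equivalent to a quantifier-free one, uniformly over the power sets of all sets.*

The elimination works in each Venn region separately. A region splits into parts of sizes $k$ and $l$ exactly when it has size $k+l$, and similarly for lower bounds.

## 3 The Aligned Fragment

There are two challenges. Index quantifiers must be restricted enough to preserve decidability. We also want invariants that concern all levels of a nested value.

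### 3.1 First challenge: quantified indices

Variables are either *anchors*, which have background sorts, or *ordinary*, which may have any sort. Terms are formed as usual, except that the index argument of a read or a store must be an anchor.

**Definition 5 (Aligned formulas).** Aligned formulas and their *depth* are defined inductively.

1. Atomic formulas are aligned, of depth $0$.
2. Connectives and quantifiers over ordinary variables preserve alignment. The depth is the maximum depth of the components.
3. Let $\theta(x_1,\dots,x_m)$ be aligned of depth $d$, with its free ordinary variables among those shown, where $m\ge0$. Let $i$ be an anchor of an index sort $I$. Let $t_1,\dots,t_m$ be terms of suitable array sorts over $I$ that do not contain $i$. Then
$$\exists i.\ \theta(t_1[i],\dots,t_m[i])$$
is aligned of depth $d+1$. In monadic mode, so is
$$X=\{i\mid\theta(t_1[i],\dots,t_m[i])\}$$
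for a variable $X$ of sort $\mathrm{Set}_I$.

The formula $\theta$ in rule 3 is the *body*. It may use $i$ and other anchors freely. We write $\forall i$ for $\neg\exists i\neg$. A formula is *closed* if it has no free ordinary variables; it may still have free anchors.

**Example 6.** Let $I$ be $\mathbb N$ with addition and order, and let $i,j$ be the only anchors. These formulas are aligned, of depths 1 and 2:
$$\forall a\,\exists b\,\forall i\,\forall n,e.\ \big(a[i]=c(n,e)\to b[i]=c(n+i,e)\big),$$
$$\forall i\,\forall n,e.\ \big(a[i]=c(n,e)\to n=i\wedge\forall j.\,(j>i\to e[j]=\mathrm{emp})\big).$$
The formula $\exists i.\ a[i]=x$ is not aligned, since $x$ is not read from an array at $i$.

### 3.2 Second challenge: recursive properties

We allow predicates defined by finite-state recursion.

**Definition 7 (Coloring).** A *coloring* has a finite ordered set $Q$ of colors. It assigns a color $\chi(v)$ to every value $v$, by rules of the following forms, one for each color.

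- **(C1)** For each background sort: a $\Sigma_0$-formula in $v$.
- **(C2)** For each constructor, with $v=c(v_1,\dots,v_m)$: a Boolean combination of conditions $\chi(v_j)=q$ and of $\Sigma_0$-formulas in the background arguments.
- **(C3)** For each array sort: a Boolean combination of conditions $\exists i.(\alpha(i)\wedge\chi(v[i])=q)$, where $\alpha$ is a $\Sigma_0$-formula. In monadic mode, any $\Sigma_0$-formula in the sets $\{i\mid\chi(v[i])=q\}$, $q\in Q$, is allowed.

The rules have no other free variables. The color of $v$ is the first one whose rule holds, or the last color if none does.

This defines $\chi$ by recursion on $\prec$. By building the priorities into the rules, we assume that exactly one rule always holds. From now on a coloring is part of the input, and $\chi(t)=q$ is an atomic formula.

**Example 8.** Call a number good if it is even. Call a constructor application or an array good if all its arguments or entries are good. Then a value is good exactly when every number stored in it, at any level, is even.

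In monadic mode over $(\mathbb N,<)$, we can say that $\{i\mid a[i]\ne\mathrm{emp}\}$ is the interval $[0,n)$, even when $n$ is ordinary. A coloring can say that every array inside a value has this form for some $n$. Quantifiers can thus be restricted to values nested through finite sequences.

## 4 Decision Procedure for Aligned Formulas

For $d\ge0$, let $\mathcal F_d$ be the set of aligned formulas of depth at most $d$. The recursion ends in a smaller class $\mathcal F_{-1}\subseteq\mathcal F_0$. Its formulas are built by connectives and ordinary quantifiers from:

- $\Sigma_0$-formulas whose free variables are anchors;
- atoms $x=y$ and $\chi(x)=q$, where $x,y$ are ordinary variables.

Each $\mathcal F_d$ is closed under connectives, ordinary quantifiers, and renaming or identifying ordinary variables.

Fix $d\ge0$ and a closed $\varphi\in\mathcal F_d$ with free anchors $\bar p$. We split into cases according to the equalities among $\bar p$, and in each case keep one anchor from each class. In Sections 4.1–4.3 we may therefore assume that the anchors $\bar p$ have distinct values.

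### 4.1 Translation of Signatures and Structures

Fix an NDT structure and values for $\bar p$. For an index sort $I$, write $p_1,\dots,p_r$ for the members of $\bar p$ of that sort, and put $J_I=I\setminus\{p_1,\dots,p_r\}$.

**Definition 9.** For each array sort $A$ over $I$, the *tail sort* $T_A$ has the domain $\{a|_{J_I}: a\in A\}$. The function
$$\mathrm{mk}_A:E_A^{\,r}\times T_A\to A$$
sends $(\bar e,t)$ to the array that extends $t$ and has entry $e_l$ at $p_l$.

Let $\theta(\bar x)\in\mathcal F_{d-1}$ have its free anchors among $\bar p$ and one further anchor $i$ of sort $I$. For tails $\bar t$ over $I$, put
$$[\![\theta]\!](\bar t)=\{\,j\in J_I : \theta(t_1(j),\dots,t_m(j))\text{ holds when }i\text{ has value }j\,\}.$$

Background and tail sorts are *leaf sorts*. Datatype and array sorts are *tree sorts*. The signature $\Gamma$ on the leaf sorts contains $\Sigma_0$ and constants for $\bar p$. In plain mode it also has the predicates $|[\![\theta]\!](\bar t)|\ge k$. In monadic mode it has the functions $[\![\theta]\!]$ into $\mathrm{Set}_I$, from which these predicates are definable.

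A coloring of trees is *given by guards* if the following holds. For each constructor $c$, colors $\bar q$ of its tree arguments, and color $q$, a $\Gamma$-formula $g_{c,\bar q,q}$ in the leaf arguments says that the result has color $q$. For fixed $c$ and $\bar q$, these formulas are exclusive and exhaustive.

**Lemma 10.** *In every NDT structure, the constructors of $\Sigma$ and the functions $\mathrm{mk}_A$ freely generate the tree sorts from the leaf sorts. The tree sorts are well-founded, and the coloring is given by computable guards.*

*Proof.* Arrays are closed under changing one entry, so $\mathrm{mk}_A$ is well defined. It is bijective by extensionality. Every value of a tree sort thus has a unique top-level decomposition. Its non-leaf arguments are $\prec$-smaller, so by induction the value is denoted by a unique finite tree. Well-foundedness of the sorts is inherited from $\Sigma$.

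For $a=\mathrm{mk}_A(\bar e,t)$ we have
$$\{i\mid\alpha(i)\wedge\chi(a[i])=q\}=\{p_l\mid\alpha(p_l)\wedge\chi(e_l)=q\}\ \cup\ [\![\alpha(i)\wedge\chi(x)=q]\!](t).$$
The formula in brackets lies in $\mathcal F_{-1}$. Substitute this identity into (C3), and express the colors of background arguments by (C1). Once the colors of the tree arguments are fixed, (C2) and (C3) become $\Gamma$-formulas. ∎

### 4.2 Translation of Formulas

**Definition 11.** To compute $\mathrm{tr}(\varphi)$, first flatten the terms outside bodies, using ordinary existential variables. The translation commutes with connectives and ordinary quantifiers. It replaces color atoms on background sorts by their rules, and keeps all other atoms not listed below.

In each row below, every array $a$ that is read or updated is first decomposed, by enclosing the translation in $\exists\bar e,t.\,(a=\mathrm{mk}(\bar e,t)\wedge\cdots)$.

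| Formula | Translation |
|---|---|
| $y=a[p_l]$ | $y=e_l$ |
| $b=\mathrm{store}(a,p_l,y)$ | $b=\mathrm{mk}(e_1,\dots,e_{l-1},y,e_{l+1},\dots,e_r,t)$ |
| $\exists i.\ \theta(\bar a[i])$ | $\bigvee_l\mathrm{tr}(\theta^l)\ \vee\ \lvert[\![\theta]\!](\bar t)\rvert\ge1$ |
| $X=\{i\mid\theta(\bar a[i])\}$ | $\bigwedge_l\big(p_l\in X\leftrightarrow\mathrm{tr}(\theta^l)\big)\ \wedge\ X\cap J_I=[\![\theta]\!](\bar t)$ |

Here $\bar t$ lists the tails of $\bar a$. The formula $\theta^l$ is $\theta$ with $p_l$ in place of $i$, and with the $l$-th entry variables of $\bar a$ in place of $\bar x$.

**Lemma 12.** *The translation terminates, and $\mathrm{tr}(\varphi)$ is equivalent to $\varphi$ in every NDT structure.*

*Proof.* Use induction on depth and then on the flattened formula, allowing free ordinary variables. Each $\theta^l$ has smaller depth than the formula it comes from, and its free anchors are among $\bar p$. The first two rows hold by the definition of $\mathrm{mk}$. The last two split $I$ into $\{p_1,\dots,p_r\}$ and $J_I$. ∎

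**Example 13.** The cyclic constraint $x=a[p]\wedge x=c(n,a)$ of [1] forces $x=c(n,\mathrm{mk}(x,t))$, which no finite tree satisfies.

The sentence $\varphi_0=\forall a\,\exists b\,\forall i.\ a[i]\ne b[i]$ has no free anchors, so its arrays coincide with their tails. Its translation is equivalent to $\forall t\,\exists t'.\ [\![x=y]\!](t,t')=\emptyset$.

### 4.3 Lemmas

The first two lemmas remove trees and tails from $\mathrm{tr}(\varphi)$. The third handles the end of the recursion.

**Lemma 14 (Trees).** *Let finitely many constructors freely generate well-founded tree sorts over an arbitrary $\Gamma$-structure, with a coloring given by guards. From a sentence over $\Gamma$, the constructors and the color atoms on tree sorts, one can compute a $\Gamma$-sentence equivalent to it in all such structures.*

**Lemma 15 (Tails).** *In full structures, every $\Gamma$-sentence is effectively equivalent to a $\Gamma$-sentence without tail variables.*

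**Lemma 16 (Counting).** *Given a sort $\sigma$, a color $q$ and $k\ge1$, one can compute a $\Sigma_0$-sentence that holds in a full structure exactly when at least $k$ values of sort $\sigma$ have color $q$.*

After Lemmas 14 and 15 are applied, each remaining $[\![\theta]\!]$ has no arguments. Its body is a closed formula of $\mathcal F_{d-1}$, and the procedure is called recursively on that body.

### 4.4 Correctness

**Theorem 17.** *In either mode, given an NDT signature, a coloring and a closed aligned formula $\varphi(\bar p)$, one can compute a $\Sigma_0$-formula $\varphi^\circ(\bar p)$ equivalent to $\varphi$ in every full NDT structure.*

**Theorem 18.** *If $\varphi$ is closed, has depth $0$ and has no color atoms, one can compute a $\Sigma_0$-formula equivalent to it in every NDT structure, full or not.*

Neither theorem assumes anything about the cardinalities of the sorts.

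**Corollary 19.** *Let $\mathcal K$ be a class of backgrounds for which first-order satisfiability is decidable.*

1. *Satisfiability of aligned formulas in full NDT structures with background in $\mathcal K$ is decidable.*
2. *Satisfiability of aligned formulas of depth $0$ without color atoms, in arbitrary NDT structures with background in $\mathcal K$, is decidable.*
3. *Quantifier-free satisfiability in the theory of [1], with SMT-LIB selectors, is decidable for every NDT signature of [1].*

In plain mode, the background may be pure equality, Presburger arithmetic, a real closed field, or fixed-width bit-vectors. In monadic mode, it may be $(\mathbb N,<)$ with its power set, whose theory is decidable by Büchi's theorem [14].

**Example 20.** Eliminating the tails in Example 13 turns $\varphi_0$ into $[\![\exists x\,\forall y.\ x=y]\!]=\emptyset$. The body is false because $E$ has more than one value, so $\varphi_0$ is true in all full structures.

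The example in [1] that requires stable infiniteness asks for two different arrays over a one-element datatype. The procedure of Theorem 18 computes that there is only one tail, and correctly reports unsatisfiability.

## 5 Necessity of the Restrictions

**Theorem 21.** *Each of the following satisfiability problems is undecidable for a fixed signature, in plain mode, with a pure equality background and no color atoms.*

1. *Formulas of depth $0$ in full structures, if ordinary variables may be used as indices.*
2. *Aligned formulas in full structures, if one free array variable may occur in bodies without restriction.*
3. *Aligned formulas of depth $1$ in full structures, if terms may use the constant-array operator $\mathrm{const}:E\to A$.*
4. *Aligned formulas of depth $1$ in arbitrary NDT structures.*

The first item is the analogue of Treinen's result for feature trees [2]. The last shows that Theorem 18 cannot be extended to depth $1$.

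## 6 Conclusion

Aligned formulas over full nested datatypes are decidable whenever the first-order theory of the background is. At depth $0$ and without recursive predicates, this holds for arbitrary NDT structures.

The procedure has not been implemented. No procedure for the whole fragment can run in elementary time, because depth $0$ already contains the first-order theory of finite binary trees [16]. It remains to identify practical subfragments, and to treat recursion through index sorts.

## Appendix

Appendices A–C prove Lemmas 14–16. Appendix D proves the results of Section 4.4, and Appendix E proves Theorem 21.

### A Eliminating Trees

**Step 1. Large classes.** Let $H$ be the set of triples $(c,\bar q,q)$ whose guard is satisfied by some tuple of leaves. There are finitely many possibilities for $H$, each described by a $\Gamma$-sentence. We treat them separately, so fix $H$ and regard it as a finite bottom-up tree automaton.

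A *shape* is a constructor term with no tree variables, whose leaf arguments are distinct variables. Shapes are taken up to renaming. Every tree of color $q$ is an instance of a shape accepted by $H$ in state $q$. Conversely, each such shape has an instance of color $q$, since the guards at different nodes concern different variables.

Call $(\sigma,q)$ *large* if infinitely many shapes of sort $\sigma$ are accepted in state $q$. In that case infinitely many trees have sort $\sigma$ and color $q$. Finiteness of regular tree languages is decidable, so we can determine the large pairs and list the shapes of the others.

**Step 2. Reduced formulas.** Introduce a fresh *default* variable for each leaf sort. For each tree sort, choose a default constructor term over these variables, which is possible by well-foundedness. Add testers and selectors, and let a misapplied selector return the default of its result sort.

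A *path* is a variable with zero or more selectors applied to it. A formula is *reduced* if it is a Boolean combination of:

- atoms $\mathrm{is}_c(w)$, $\chi(w)=q$ and $w=w'$, for paths of tree sorts;
- $\Gamma$-formulas with paths of leaf sorts substituted for their free variables.

If arbitrary constructor and selector terms appear in place of paths, the following rules restore reduced form.

- **(S1)** Evaluate a selector or tester applied to a constructor term.
- **(S2)** Expand $\chi(c(\bar s))=q$ using the guards and the colors of the tree arguments.
- **(S3)** Replace an equation between two constructor applications by false if the constructors differ, and otherwise by equations between their arguments.
- **(S4)** For a path $w$, replace $w=c(\bar s)$ by $\mathrm{is}_c(w)\wedge\bigwedge_j\mathrm{sel}_{c,j}(w)=s_j$.

Apply (S1) first, innermost first. Each later rule replaces an atom by atoms with fewer constructors, so the process terminates. After flattening, all atoms of the input can be reduced in this way. It remains to eliminate an existential quantifier in front of a reduced formula $\gamma$.

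**Step 3. Leaf quantifiers.** A leaf variable occurs in $\gamma$ only as an argument of $\Gamma$-formulas. Put $\gamma$ in disjunctive normal form. In each disjunct, merge the literals containing the variable into one $\Gamma$-formula, and absorb the quantifier into it.

**Step 4. Tree quantifiers.** Consider $\exists x.\gamma$, and let $h$ exceed the number of selectors in each path of $\gamma$. Cut an arbitrary tree at depth $h$. Replace each cut-off subtree by a variable if its sort and color form a large pair, and by its shape otherwise. Replace all remaining leaves by variables too.

Only finitely many patterns $\pi(\bar z,\bar u)$ can result. Here $\bar z$ are leaf variables, and each tree variable $u_j$ lies at depth $h$ and has a prescribed color $q_j$ that forms a large pair with its sort. Hence $\exists x.\gamma$ is a computable finite disjunction of formulas
$$\exists\bar z\,\exists\bar u.\ \Big(\bigwedge_j\chi(u_j)=q_j\ \wedge\ \gamma[\pi/x]\Big).$$

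Simplify $\gamma[\pi/x]$ by (S1)–(S4), but do not apply (S4) when $w$ is one of the $u_j$. Replace its atoms $\chi(u_j)=q$ by their known truth values. By the choice of $h$, no selector or tester reaches any $u_j$. So the variables $\bar u$ now occur in it only in equations $u_j=s$, where $s$ is a constructor term over $\bar u$ and over paths that do not contain $\bar u$.

We eliminate $\bar u$ from formulas of this form by induction on the number of these variables. Replace $u_j=u_j$ by true, and replace $u_j=s$ by false if $s$ properly contains $u_j$. Pass to disjunctive normal form and consider one disjunct.

*Case 1: it contains a positive equation $u_j=s$.* Substitute $s$ for $u_j$ everywhere, including in $\chi(u_j)=q_j$, and simplify as before. The result has the same form with one variable fewer.

*Case 2: the variables $\bar u$ occur only in their color constraints and in disequations $u_j\ne s$.* These conditions can be met for any values of the other variables. Choose $u_1,u_2,\dots$ in order, and consider each disequation when the last of its variables from $\bar u$ is chosen. That variable occurs on only one side, and constructor terms are injective in each variable they contain. The disequation therefore excludes at most one value. Infinitely many values have the required color, so a choice exists. We may delete $\exists\bar u$ together with these conditions.

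What remains is reduced, and Step 3 eliminates $\bar z$.

**Step 5. Conclusion.** The input sentence becomes a reduced formula whose only free variables are the defaults. It has no paths of tree sort, so it is a $\Gamma$-formula. It is equivalent to the input for all values of the defaults, and we quantify them existentially. This proves Lemma 14. ∎

### B Eliminating Tails

Replace each equation $t=t'$ between tails by $[\![x\ne y]\!](t,t')=\emptyset$. Tail variables then occur only as arguments of the symbols $[\![\theta]\!]$.

**Step 1. One quantifier.** Let $t$ be a tail variable over $I$, and let $\bar s$ list the other tail variables over $I$. By renaming variables in bodies, write the expressions containing $t$ as $[\![\theta_l]\!](t,\bar s)$ for $1\le l\le n$, where the variable $x$ of $\theta_l$ corresponds to $t$. For $S\subseteq\{1,\dots,n\}$, put
$$\theta_S=\bigwedge_{l\in S}\theta_l\wedge\bigwedge_{l\notin S}\neg\theta_l .$$

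Let $\beta$ be any condition on $n$ sets that does not otherwise involve $t$. We claim that
$$\exists t.\ \beta\big([\![\theta_1]\!](t,\bar s),\dots,[\![\theta_n]\!](t,\bar s)\big)$$
holds exactly when $J_I$ has a partition $(Y_S)_S$, with empty parts allowed, such that
$$\bigwedge_S Y_S\subseteq[\![\exists x.\theta_S]\!](\bar s)\quad\text{and}\quad\beta\Big(\bigcup_{S\ni1}Y_S,\ \dots,\ \bigcup_{S\ni n}Y_S\Big).\tag{1}$$

Given $t$, take $Y_S=[\![\theta_S]\!](t,\bar s)$. Conversely, given the partition, choose for each $j\in Y_S$ a witness $t(j)$ for $\exists x.\theta_S$ at $j$. By fullness, the resulting function is a tail. The formulas $\theta_S$ are mutually exclusive, so $[\![\theta_S]\!](t,\bar s)=Y_S$ for every $S$. This proves the claim. Note that $\exists x.\theta_S$ still belongs to $\mathcal F_{d-1}$.

**Step 2. Monadic mode.** By induction, every $\Gamma$-formula is equivalent to a $\Sigma_0$-formula, with parameters $\bar p$, in which terms $[\![\theta]\!](\bar t)$ replace some free set variables. Connectives preserve this form. So do background quantifiers, because these terms contain no background variables. Tail quantifiers preserve it by (1).

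**Step 3. Plain mode.** By induction, every $\Gamma$-formula is equivalent to a Boolean combination of $\Sigma_0$-formulas, with parameters $\bar p$, and atoms $|[\![\theta]\!](\bar t)|\ge k$. The two kinds share no variables. In disjunctive normal form, an existential quantifier therefore concerns only one kind.

A background quantifier is absorbed into a $\Sigma_0$-formula. For a tail quantifier, apply (1) to the literals containing its variable. Then remove the quantifiers over the $Y_S$ by Lemma 4, applied to the power set of $J_I$. A Boolean combination of sets $[\![\theta]\!](\bar s)$, with complements taken in $J_I$, is again such a set. The required form is thus restored.

In both modes the resulting formula has no tail quantifiers and no new free variables. For sentences, this proves Lemma 15. ∎

### C Counting Values

Fix $k$. Let $V$ be a set of values that contains all background values. Its *profile* $\nu(V)$ assigns to each pair $(\sigma,q)$ the number of values in $V$ of sort $\sigma$ and color $q$, truncated at $k$. Let $V^+$ be the set of values whose $\prec$-predecessors all lie in $V$.

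**Step 1. One round.** For any profiles $\nu,\nu'$, we construct a $\Sigma_0$-sentence $\mathrm{Step}_{\nu,\nu'}$ such that, whenever $\nu(V)=\nu$, it holds exactly when $\nu(V^+)=\nu'$. It suffices to express, for $1\le h\le k$, that $V^+$ has at least $h$ values of sort $\sigma$ and color $q$.

*Background sorts.* The statement is first-order, by (C1).

*Datatype sorts.* The number of values is a sum over the constructors and the colors of their non-background arguments. Each summand is a product of sizes of color classes in $V$, multiplied by the number of background tuples that satisfy the rule. The truncation of a sum or product depends only on the truncations of its arguments. The truncated class sizes are given by $\nu$, and the truncated numbers of tuples are first-order definable.

*Array sorts.* Let $\sigma$ have index sort $I$ and element sort $E$. For each color $q'$, choose $\nu(E,q')$ values of sort $E$ and color $q'$ from $V$. Let $W$ be the finite set of chosen values.

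Suppose there are $h$ distinct arrays of color $q$ with entries in $V$. At each index they use at most $k$ values, and we can map these injectively into $W$, preserving colors. Do so at every index. The resulting functions are arrays by fullness. They are still distinct, and by (C3) they still have color $q$.

It therefore suffices to express that there are $h$ distinct functions $I\to W$ satisfying the rule for $q$. Each such function is a partition of $I$ into $|W|$ labeled, possibly empty, parts. In monadic mode the statement is a $\Sigma_0$-sentence. In plain mode it is a formula as in Lemma 4, whose free set variables stand for the sets defined by the formulas $\alpha$ of (C3). That lemma turns it into a Boolean combination of bounds on the sizes of definable sets, which is first-order.

**Step 2. Iteration.** Let $V_0$ be the set of background values. Put $V_{\xi+1}=V_\xi^+$, and take unions at limit ordinals. This chain is increasing, and it exhausts the structure because $\prec$ is well-founded.

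Let $N$ be $k|Q|$ times the number of sorts. Profiles increase along the chain, so $\nu(V_n)=\nu(V_{n+1})$ for some $n\le N$. By Step 1, in a given structure $\nu(V^+)$ depends only on $\nu(V)$. Also, the profile of the union of a chain is the supremum of the profiles. By transfinite induction, the profile is constant from stage $n$ onward. Hence $\nu(V_N)$ is the profile of the whole structure.

The statement $\nu(V_0)=\nu_0$ is first-order. The sentence required by Lemma 16 is the disjunction of
$$\big(\nu(V_0)=\nu_0\big)\wedge\bigwedge_{n<N}\mathrm{Step}_{\nu_n,\nu_{n+1}}$$
over all sequences $\nu_0,\dots,\nu_N$ with $\nu_N(\sigma,q)=k$. ∎

### D Correctness and Decidability

**Proof of Theorem 17.** We treat closed $\varphi\in\mathcal F_d$ by induction on $d\ge-1$, for all tuples of free anchors at once.

Let $d=-1$, and let $k\ge1$ bound the number of variables of $\varphi$. Split into cases according to the truth values of its $\Sigma_0$-components, which depend only on the background and the anchors. What remains uses only equality and unary predicates that partition each sort. Its truth value does not change if every color class with more than $k$ elements is cut down to $k$ elements. So it can be computed from the truncated class sizes, and Lemma 16 expresses these in $\Sigma_0$.

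Let $d\ge0$. Fix the equalities among $\bar p$ and identify equal anchors, as in Section 4. Lemmas 10, 12 and 14 give an equivalent $\Gamma$-sentence, and Lemma 15 removes its tail variables. Each remaining $[\![\theta]\!]$ has a closed body $\theta\in\mathcal F_{d-1}$. By the induction hypothesis,
$$[\![\theta]\!]=\Big\{i\ \Big|\ \bigwedge_l i\ne p_l\ \wedge\ \theta^\circ(\bar p,i)\Big\}.$$
In plain mode, a lower bound on the size of this set is a $\Sigma_0$-formula. In monadic mode, the set is a definable element of $\mathrm{Set}_I$. In both modes, substitution gives a $\Sigma_0$-formula. Conjoin it with the assumed equalities and disequalities among $\bar p$, and take the disjunction over all cases. ∎

**Proof of Theorem 18.** Split into cases on $\bar p$ as above. Use a single color, with all guards true. Lemmas 10, 12 and 14 do not require fullness, and now they need none of the symbols $[\![\theta]\!]$. We obtain an equivalent sentence in which tail variables occur only in equations between variables.

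Let $k\ge2$ bound its number of variables, and write $\|X\|=\min(k,|X|)$. Replacing each $T_A$ by a set of size $\|T_A\|$ preserves the truth value. Once these sizes are known, tail quantifiers expand into finite disjunctions and conjunctions, leaving a $\Sigma_0$-formula. The numbers $\|J_I\|$, and $\|\rho\|$ for background sorts $\rho$, are first-order definable. It thus suffices to compute each $\|T_A\|$ from them.

If $F$ is a nonempty set of functions $J\to E$ that is closed under changing one entry, then
$$\|F\|=\min\big(k,\ \|E\|^{\|J\|}\big).\tag{2}$$
Indeed, for finite $J$ the set $F$ contains all functions. For infinite $J$ it is a singleton if $|E|=1$, and infinite otherwise. Equation (2) applies to both $A$ and $T_A$, so it remains to compute $\|\sigma\|$ for the sorts of $\Sigma$.

As in [1], draw an edge $\sigma\to\sigma'$ if $\sigma'$ is an argument sort of a constructor of $\sigma$, or the element sort of $\sigma$. Each edge gives an injection $f:\sigma'\to\sigma$ with $v\prec f(v)$, obtained by fixing the other arguments of the constructor or of a store. Going repeatedly around a cycle produces an infinite ascending $\prec$-chain. Its members are distinct, since $\prec$ has no cycles. Hence every sort that reaches a cycle is infinite.

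The other sorts form an acyclic graph. We compute their truncated sizes by recursion, using sums of products for datatypes and (2) for arrays. ∎

**Proof of Corollary 19.** For items 1 and 2, quantify the free ordinary variables existentially and apply Theorem 17 or 18. Every background extends to a full structure. So the input is satisfiable exactly when the resulting $\Sigma_0$-formula is satisfiable in $\mathcal K$.

For item 3, it suffices to treat conjunctions of flat literals. Declare all variables of index sorts to be anchors, and express testers by $\exists\bar z.\ x=c(\bar z)$ with $\bar z$ ordinary. Remove selectors as in [8, Theorem 3.4]. That is, replace each literal $y=\mathrm{sel}_{c,j}(x)$ by
$$\forall\bar z.\ \big(x=c(\bar z)\to y=z_j\big),$$
and add $x=x'\to y=y'$ for every other literal $y'=\mathrm{sel}_{c,j}(x')$.

A model of the input satisfies the result. Conversely, in a model of the result, the added implications let us define the misapplied selectors consistently, and doing so does not affect $\prec$. The result has depth $0$, and first-order satisfiability for pure equality is decidable. Item 2 therefore applies. ∎

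### E Undecidability

Satisfiability of equality-free first-order sentences $\psi$ with one binary predicate $R$ is undecidable (Kalmár; see [15]). Every satisfiable such sentence has a model with domain $\mathbb N$.

For each item of Theorem 21 we replace $R$ by a formula. A model of the resulting formula defines a model of $\psi$. So we need only encode a given model $(\mathbb N,R)$. The first three items use the signature of Example 3 and a full structure with $I=\mathbb N$.

**Items 1 and 2.** Let the variables of $\psi$ range over $I$, and let $a$ be a free array variable. Replace $R(u,v)$ by
$$\exists z,b.\ \big(a[u]=c(z,b)\wedge b[v]=\mathrm{emp}\big).$$
By fullness, every binary relation on $\mathbb N$ arises from some $a$. Taking the variables of $\psi$ to be ordinary proves item 1. Taking them to be anchors proves item 2.

**Item 3.** Let the variables of $\psi$ be ordinary variables of sort $I$, and let $a,b,e$ be free array variables. Replace $R(u,v)$ by
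$$\exists i.\ \big(a[i]=\mathrm{const}(c(u,e))[i]\ \wedge\ b[i]=\mathrm{const}(c(v,e))[i]\big).$$
This has depth $1$, with body $x_1=x_2\wedge x_3=x_4$. To encode $R$, enumerate its pairs as $(u_i,v_i)$, and set $a[i]=c(u_i,e)$ and $b[i]=c(v_i,e)$. Put $\mathrm{emp}$ at any unused indices.

**Item 4.** Take background sorts $I$ and $U$, a datatype $D$ with constructors $\mathrm{one}:U\to D$ and $\mathrm{two}:U\times U\to D$, and arrays from $I$ to $D$. Define
$$\mathrm{Dom}(a):=\forall i\,\exists z.\ a[i]=\mathrm{one}(z).$$
Let the variables of $\psi$ range over the arrays satisfying $\mathrm{Dom}$, and require that such an array exists. Replace $R(a,b)$ by
$$\exists f\,\forall i\,\exists z,z'.\ \big(a[i]=\mathrm{one}(z)\wedge b[i]=\mathrm{one}(z')\wedge f[i]=\mathrm{two}(z,z')\big).$$
The result is aligned of depth $1$.

Given $(\mathbb N,R)$, put $I=U=\mathbb N$. Let the arrays be the eventually constant functions whose final value is either some $\mathrm{one}(z)$, or some $\mathrm{two}(z,z')$ with $R(z,z')$. This set is closed under stores, and the signature is not recursive, so we obtain an NDT structure.

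Send each array in $\mathrm{Dom}$ with final value $\mathrm{one}(z)$ to $z$. This map is onto $\mathbb N$, and it preserves and reflects $R$. It therefore preserves the truth of equality-free sentences in both directions, and the translation of $\psi$ holds. ∎
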